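\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar s}
\newcommand{\bt}{\bar\theta}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Patience Reconciles Learning and Incentives:\\ Information Aggregation in Waiting Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Objects of unknown quality arrive over time and are offered to a waiting list of privately informed agents. Each object goes to successive batches of $K$ agents until a quorum opts in, and a lottery then picks the recipient. With a single object, small batches herd and large batches free-ride on one another's votes. We show that the option of waiting for the next object resolves this conflict. The recipient gives up her place on the list, and the value of that place acts as a price. On a long list with common values and discount factor $\delta$, this price converges to the true quality if and only if $K\to\infty$ and $K(1-\delta)\to0$. In that case the allocation becomes first best, and every position obtains the payoff it would have under first-come-first-served with publicly known quality. The result covers arbitrary priors, boundedly informative signals, any disclosure of earlier votes, and all symmetric stationary equilibria free of a pure coordination failure. The efficiency guarantee extends to private match values. With binary qualities and signals, the optimal batch size is logarithmic in $1/(1-\delta)$, and we determine the optimal error rate, including its constant.
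\end{abstract}

\section{Introduction}

Deceased-donor organs are offered down a waiting list, and the doctors who receive an offer form their own opinions of the organ. Each doctor also knows that those ahead of her have refused it. The resulting herding has been documented for kidneys and for lungs \cite{Zhang,Doval}, and it causes usable organs to be discarded. Taken together, the doctors know a great deal about the organ. The design question is whether a list can use that knowledge when money is unavailable and agents do nothing but accept or decline.

Ashlagi, Kang, Koren and Monachou \cite{AKKM} propose to offer the object to batches of agents and to hold a lottery among the volunteers once a majority opts in. They show that this improves on sequential offers, and they identify its limit. A large majority is rarely wrong, so an agent with a bad signal would like to opt in and let the others screen the object. Truthful batches are therefore bounded in size, and for optimistic priors batching achieves nothing. Their model has one object, so an agent who declines gets nothing. On an actual list she keeps her place and waits for another offer, an option that is usually viewed as a further cause of waste \cite{SuZenios,Agarwal}.

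This paper shows that the option to wait removes the limit on learning. We let objects arrive one after another and let agents discount the future by a factor $\delta$. Qualities follow an arbitrary bounded distribution, and signals are only boundedly informative. The planner uses batches of a constant size $K$. An agent who receives an object forgoes her continuation value, which we call the \emph{price} of the object.

Our main result characterizes when this price reveals the quality. On a long list, under a condition on the quorum that always holds in the model of \cite{AKKM}, it does so if and only if
\[
K\to\infty\qquad\text{and}\qquad K(1-\delta)\to0 .
\]
In this range good objects are allocated and bad objects are discarded in the limit, in every stationary equilibrium as defined in Section~\ref{sec:model}. The batch size need not be tuned to the prior or to the signals: any $K$ of order $(1-\delta)^{-1/2}$ works. Since a period is the time between two objects, $\delta$ is close to one whenever the market is thick.

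The list learns more than whether an object is worth allocating. Objects are sorted along the list by quality, and the position of the recipient is a consistent estimate of that quality. Every position obtains, in the limit, its payoff under first-come-first-served with publicly known quality, so the lotteries cost the agents at the top nothing. When agents also have private match values, a suitable quorum brings welfare arbitrarily close to the first best.

In the binary model of \cite{AKKM} we obtain sharp rates. Majority voting achieves correctness tending to one for every prior, including those for which batching is useless with a single object. The optimal batch size is of order $\log\frac1{1-\delta}$, and the optimal error is an explicit constant times $(1-\delta)\log\frac1{1-\delta}$.

The results come from two facts about the rent of a batch, by which we mean its members' expected gain from the current offer over waiting. First, a large batch that sees objects worth noticeably more than its continuation value earns a rent bounded away from zero, whatever it believes about the object. Second, rents are capitalized into continuation values. A batch that is worse off than the one ahead of it can earn a rent of order at most $K(1-\delta)$. Hence good objects cannot travel far enough down the list to be underpriced. Since nobody has to accept, they cannot be systematically overpriced either.

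\smallskip\noindent\textbf{Related literature.}
The closest paper is \cite{AKKM}, from which we take the quorum-and-lottery mechanism, the binary model and the correctness objective. It builds on the theory of information cascades \cite{Banerjee,BHW,SmithSorensen} and on the free-riding that Arieli, Koren and Smorodinsky \cite{AKS} found in crowdfunding. Sato and Shirakawa \cite{SatoShirakawa} characterize the mechanism without transfers that allocates as many common-value goods as possible. In these models an agent has a single opportunity to obtain a good, so her outside option is exogenous.

The theory of waiting lists with deferrals \cite{SuZenios,BlochCantala,Schummer,Leshno}, and of dynamic market design more broadly \cite{Che}, makes the outside option endogenous but assumes that agents know their values. The idea that waiting serves as a price is standard there. In particular, Ashlagi, Leshno, Qian and Saberi \cite{ALQS} show how waiting times approach market-clearing prices under private values. Zhang \cite{Zhang} estimates a model with both observational learning and forward-looking patients. We are not aware of an earlier theorem showing that a waiting list aggregates dispersed information about quality.

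Such theorems are classical for auctions \cite{Wilson,Milgrom}. Our characterization is a counterpart, without money, of the ``double largeness'' condition of Pesendorfer and Swinkels \cite{PS97}, and our result on match values parallels \cite{PS00}. One step of our proof adapts an argument of Feddersen and Pesendorfer \cite{FP} for elections: dispersed beliefs make votes respond to signals, and responsive votes concentrate beliefs. A voter conditions on being pivotal. Our agents condition on winning a lottery, which is why a large number of voters is not enough here.

\section{Model}\label{sec:model}

\textbf{Objects and agents.}
One object arrives in each period and is either allocated at once or discarded. Qualities $\theta$ are drawn independently from a prior $F$. Its support $\Theta\subseteq[-1,1]$ has at least two points, and $\bt=\max\Theta>0$. The list holds $I$ agents. An agent leaves when she receives an object, and a newcomer then joins at the end. The discount factor is $\delta\in(0,1)$, and we write $r=(1-\delta)/\delta$.

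An agent who receives the object gets $\theta-\eps$, and an agent who never receives one gets $0$. The \emph{mismatch cost} $\eps$ is private. It is drawn for each agent and object, independently of everything else, from a distribution function $G$ whose support is an interval $[0,\bar\eps]$. We refer to $\bar\eps=0$ as \emph{pure common values}.

Each agent also observes a private signal $s\in\{1,\dots,\bs\}$ of the current object, where $\bs\ge2$. Given $\theta$, signals are independent with probabilities $f(s|\theta)>0$ that are continuous in $\theta$. For $s<s'$, the ratio $f(s'|\theta)/f(s|\theta)$ is strictly increasing in $\theta$. We write $\phi=\min_{s,\theta}f(s|\theta)>0$.

\textbf{Batching mechanisms.}
The planner chooses a batch size $K$ and a fraction $\alpha\in(0,1)$. The \emph{quorum} is $m=\lceil\alpha K\rceil$. We assume $m<K$ unless $K=1$, which excludes only finitely many $K$. The list consists of $N=I/K$ consecutive batches, which receive the offer in turn. The members of a batch simultaneously opt in or out. If fewer than $m$ opt in, the object moves on, and after batch $N$ it is discarded. A \emph{disclosure rule} sends each batch a public message, which may be any function of the vote counts of the earlier batches.

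Members of a batch have equal priority. After the votes, each batch is put in a uniformly random order. In the batch that met the quorum, the first agent who opted in receives the object, and everyone behind her on the list moves up one place. The case $K=1$ is sequential offering with the right to decline.

The \emph{binary model} has pure common values, $\Theta=\{-1,1\}$ with $\P(\theta=1)=\mu$, and two signals $b<g$ that match the quality with probability $q\in(1/2,1)$. In it we use majority rule, so $K$ is odd and $\alpha=1/2$. As $\delta\to0$, it becomes the model of \cite{AKKM} with a constant batch size.

\textbf{The batch game.}
Consider a batch whose members share a belief $\nu$ with support $\Theta$ and get $w\ge0$ if they do not receive the object. Call this game $\Gamma(\nu,w)$. Under a common strategy, let $x(s)$ be the probability of opting in after signal $s$, averaged over $\eps$. The batch is \emph{active} if $x\ne0$. Put
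\[
p(\theta)=\sum_s x(s)f(s|\theta),\qquad H(p)=\P\big(\mathrm{Binomial}(K,p)\ge m\big).
\]
By symmetry, an agent who opts in wins with probability $H(p(\theta))/(Kp(\theta))$. Her belief given signal $s$ and winning, and its mean, are therefore
\[
\beta_s(d\theta)\propto f(s|\theta)\frac{H(p(\theta))}{p(\theta)}\,\nu(d\theta),\qquad v(s)=\int\theta\,d\beta_s .
\]
We also need the expected quality after $m$ top signals,
\[
M(\nu)=\frac{\int\theta f(\bs|\theta)^m\,d\nu}{\int f(\bs|\theta)^m\,d\nu}.
\]

\begin{definition}\label{def:batch}
A common strategy is an \emph{equilibrium of $\Gamma(\nu,w)$} in either of two cases: (a) it is active, and agents opt in when $v(s)-\eps>w$ and out when $v(s)-\eps<w$; (b) it is inactive and $M(\nu)\le w$. Indifferent agents may randomize.
\end{definition}

The \emph{rent} of the batch is the total expected gain of its members over $w$. It is zero for an inactive batch, and in an active equilibrium it equals
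\begin{equation}\label{eq:rent}
R=\sum_s\left(\int f(s|\theta)\frac{H(p(\theta))}{p(\theta)}\,d\nu\right)\E\big(v(s)-\eps-w\big)^+\ \ge0 .
\end{equation}

\textbf{Stationary equilibrium.}
A stationary strategy depends on the agent's batch, the message, her signal and her mismatch cost. Let $w_j$ be the discounted value of starting the next period in batch $j$. Let $J$ be the batch that receives the object, with $J=\infty$ if it is discarded. Writing $\E[X;B]$ for $\E[X\mathbf 1_B]$ and $\eps$ for the recipient's cost, put
\[
Q_j=\P(J\le j),\qquad R_j=\E[\theta-\eps-w_j;\,J=j].
\]
A member of batch $j$ is promoted with probability $1/K$ when $J<j$. Otherwise she remains in batch $j$ unless she wins. Hence $w_j/\delta=w_j+Q_{j-1}(w_{j-1}-w_j)/K+R_j/K$, that is,
\begin{equation}\label{eq:bellman}
Kr\,w_j=Q_{j-1}(w_{j-1}-w_j)+R_j ,
\end{equation}
where the first term on the right is absent for $j=1$.

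A \emph{stationary equilibrium} consists of strategies and values that satisfy \eqref{eq:bellman}, such that after every message of positive probability, batch $j$ plays an equilibrium of $\Gamma(\nu,w_j)$ for the posterior $\nu$. This posterior has support $\Theta$ because $f>0$. Other messages are irrelevant, since an agent is unaffected by the batches behind her. By the one-shot deviation principle, no agent gains from any deviation, stationary or not.

\begin{proposition}\label{prop:exist}
A stationary equilibrium exists for every $K$, $\alpha$, $\delta$, $N$ and disclosure rule.
\end{proposition}

\textbf{Correctness, welfare and prices.}
The \emph{correctness} $c$ is the probability that the object is allocated if and only if $\theta>0$. \emph{Welfare} is $W=\E[\theta-\eps;J\le N]$. No mechanism, even with money and full information, yields more than $\E\theta^+$. In the binary model, $\E\theta^+-W=1-c$.

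The \emph{price} is $P=w_J$, with $P=0$ if the object is discarded. We measure the failure to aggregate information by the \emph{underpricing}
\[
L=\E(\theta-P)^+ .
\]
This one-sided measure also controls overpricing and misallocation.

\begin{lemma}\label{lem:account}
In every stationary equilibrium, $0\le w_j\le\bt$ for all $j$, and
\begin{align}
Kr\sum_{j\le n}w_j&=\E[\theta-\eps-w_n;\,J\le n]\qquad\text{for all }n\le N,\label{eq:sum}\\
\sum_jR_j+\E[(P-\theta)^+;J\le N]&\le\E[(\theta-P)^+;J\le N].\label{eq:over}
\end{align}
Moreover, $\E\theta^+-W\le L$ and $\E[\,|\theta-P|;J\le N]\le2L$.
\end{lemma}

Thus $L\to0$ exactly when the price of an allocated object converges in mean to its quality and the value of the discarded good objects vanishes. It implies first-best welfare, and it implies $c\to1$ if $F$ has no atom at zero. Proposition~\ref{prop:exist} and Lemma~\ref{lem:account} are proved in Appendix~\ref{app:model}.

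\textbf{Discussion of the assumptions.}
When $m\ge2$, universal refusal is always a Nash equilibrium, because no single vote matters. Some refinement is therefore needed for any positive result. Definition~\ref{def:batch}(b) attributes unexpected opt-ins to agents with the top signal. It rules out universal refusal only if the same batch game has an active equilibrium (see Appendix~\ref{app:model}), which every member weakly prefers by \eqref{eq:rent}. We make no selection among active equilibria.

The random order within a batch makes its members interchangeable. The same equations describe $K$ parallel first-come-first-served lines, where batch $j$ consists of the $j$th agent of each line.

\section{Batches That Are Too Small or Too Large}\label{sec:fail}

We first show that neither patience nor large batches suffice alone. The proof is in Appendix~\ref{app:fail}.

\begin{proposition}\label{prop:fail}
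The following hold for every $\delta$, $N$, disclosure rule and stationary equilibrium.
\begin{enumerate}[(i)]
\item $L\ge\dfrac{Kr}{1+Kr}\,\E\theta^+$.
\item With pure common values, $L\ge c_K$, where $c_K>0$ depends only on $K$, $\alpha$, $F$ and $f$. If $\P(\theta<0)>0$, then also $\E\theta^+-W\ge c_K$.
\end{enumerate}
\end{proposition}

Part (i) is the dynamic form of free-riding. A member of a batch of size $K$ expects to wait at least on the order of $K$ periods. If $Kr$ is not small, her place is worth noticeably less than the objects she is waiting for. Part (ii) includes sequential offering, which remains inefficient however patient the agents are. Either the list never places an object of positive expected value, or its first batch allocates a fixed share of the objects on the strength of a bounded number of signals.

\section{Information Aggregation by Batching Mechanisms}\label{sec:main}

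The two obstacles in Proposition~\ref{prop:fail} turn out to be the only ones, provided that the quorum is not too low.

\begin{definition}
The fraction $\alpha$ is \emph{admissible} if $G(0)f(\bs|\theta)<\alpha$ for every $\theta\in\Theta$ with $\theta<\bt$.
\end{definition}

The condition says that agents with the top signal and no mismatch are too few to fill the quorum by themselves, except possibly at the best quality. Majority rule is admissible in the binary model, because $1-q<1/2$. If $G$ has no atom at zero, every $\alpha$ is admissible. Let
\[
e_\alpha=\inf\{z\ge0:G(z)>\alpha\}
\]
be the $\alpha$-quantile of the mismatch cost, which is zero under pure common values. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $F$, $f$, $G$ and an admissible $\alpha$.
\begin{enumerate}[(i)]
\item For every $\eta>0$ there are $K_0$ and $C$ such that, for all $K\ge K_0$, all $\delta$ and $I$, every disclosure rule and every stationary equilibrium,
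\[
L\le e_\alpha+\eta+C\,Kr+\frac1{Ir}.
\]
The constants depend on the prior only through its support.
\item Assume pure common values. Take any sequence of batch sizes, discount factors, list lengths, disclosure rules and stationary equilibria with $I(1-\delta)\to\infty$. Then
\[
L\to0\quad\text{if and only if}\quad K\to\infty\ \text{ and }\ K(1-\delta)\to0 .
\]
\end{enumerate}
\end{theorem}

The term $e_\alpha$ appears because a fraction $\alpha$ of the batch must be willing to take the object. The planner can make it small. She can also keep the number of rounds bounded, which matters when the object deteriorates while it is being offered.

\begin{corollary}\label{cor:rounds}
For any $F$, $f$, $G$ and $\eta>0$ there are a fraction $\alpha$ and a number of batches $N$ with the following property. For every $\delta$ close enough to one, some batch size gives $W\ge\E\theta^+-\eta$ under every disclosure rule and in every stationary equilibrium.
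\end{corollary}

Section~\ref{sec:warm} shows the effect of patience in the simplest case. Section~\ref{sec:rents} gives the main step in the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:full} identifies the limiting allocation. All proofs for this section are in Appendix~\ref{app:main}.

\subsection{Warm up: Truthful Voting in the First Batch}\label{sec:warm}

Consider the binary model. Let $\lambda=q/(1-q)$, and let $h_K=H(1-q)$ be the probability that a majority of $K$ signals is wrong. Let $A_+$ and $A_-$ be the probabilities that the object is good, respectively bad, and is allocated in the first batch. If agents opt in exactly after signal $g$, then $A_+=\mu(1-h_K)$ and $A_-=(1-\mu)h_K$.

\begin{proposition}\label{prop:truth}
The first batch votes truthfully in some stationary equilibrium if and only if these values satisfy
\[
A_+\ge A_-\qquad\text{and}\qquad Kr\,(A_+-\lambda^2A_-)\le2(\lambda^2-1)A_+A_- .
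\]
\end{proposition}

For myopic agents ($r\to\infty$) the conditions become $A_-\le A_+\le\lambda^2A_-$. Up to its endpoints, this is the interval of priors in \cite[Lemma~2]{AKKM}, and its upper end caps the batch size. For fixed $K$ and $\mu$, the second condition holds as soon as $r$ is small. An agent with a bad signal still believes that an object which passes the vote is probably good. She declines because the next such object, about which she may have a good signal, is even more likely to be good.

\subsection{Underpricing Creates Rents}\label{sec:rents}

In general, voting is not truthful, equilibria need not be unique, and beliefs far down the list are complicated. We avoid computing them by proving a bound that holds for all beliefs at once.

\begin{lemma}\label{lem:key}
Let $\alpha$ be admissible. For all $\eta,\gamma>0$ there are $\rho>0$ and $K_0$ such that, for every $K\ge K_0$, every $\nu$ with support $\Theta$, every $w\ge0$ and every equilibrium of $\Gamma(\nu,w)$,
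\[
\nu(\theta\ge w+e_\alpha+\eta)\ge\gamma\quad\Longrightarrow\quad R\ge\rho .
\]
\end{lemma}

To see why, suppose that the rent is small although valuable objects are present. Then the batch either allocates rarely or takes a mixture of objects whose average is close to $w$. If winning leaves real uncertainty about the quality, signals affect votes. In both cases the quorum is then exponentially harder to reach for the poor objects than for the valuable ones. So winning means that the object is valuable. But then more than a fraction $\alpha$ of the agents strictly gain from opting in, and the rent cannot be small.

Now fix a level $t$ and consider the first batch $j$ with $w_j\le t$. Its members do not lose from promotion, so \eqref{eq:bellman} gives $R_j\le Kr$. By Lemma~\ref{lem:key}, objects of quality well above $t+e_\alpha$ rarely reach this batch, and hence rarely receive a price below $t$. Applying this to a finite grid of levels yields Theorem~\ref{thm:main}(i). Only boundedly many batches enter the argument, so errors do not accumulate along the list. This is why $K$ may grow arbitrarily slowly.

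\subsection{Convergence to the Full-Information List}\label{sec:full}

As a benchmark, assume pure common values and suppose that $\theta$ is public and offers are sequential. The agent in position $i$ then accepts when $\theta$ exceeds her continuation value $w_i^*$ and declines when $\theta$ is below it. Define $V:[0,\infty)\to(0,\bt]$ by
\begin{equation}\label{eq:V}
\int_{V(t)}^{\bt}\frac{\P(\theta>u)}{u}\,du=t .
\end{equation}
The function $V$ decreases continuously from $\bt$ to $0$. It depends on the prior but not on the signals.

\begin{theorem}\label{thm:full}
Assume pure common values and let $\alpha$ be admissible. Along any sequence of stationary equilibria with $K\to\infty$ and $K(1-\delta)\to0$, and for any list lengths and disclosure rules,
\[
\max_{i\le I}\big|w_{\lceil i/K\rceil}-w_i^*\big|\to0,\qquad
\max_{j\le N}\big|w_j-V(Krj)\big|\to0,\qquad
\E\big[\,|\theta-V(KrJ)|;\,J\le N\big]\to0 .
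\]
\end{theorem}

The first limit says that batching respects priorities in terms of payoffs. The last says that an observer who knows only the prior and the discount factor can recover the quality of an allocated object from the position of its recipient.

\section{The Optimal Batch Size in the Binary Model}\label{sec:binary}

In the binary model the first batch determines the order of the error, and we can solve for the best batch size. Let $D=\log\frac1{4q(1-q)}$, so that $h_K\le e^{-DK/2}$.

\begin{theorem}\label{thm:binary}
Consider the binary model with any $\mu\in(0,1)$, any $N\ge1$ and any disclosure rule.
\begin{enumerate}[(i)]
\item There is $K_1=K_1(\mu,q)$, equal to $1$ if $\mu\ge1/2$, such that for $K\ge K_1$ every stationary equilibrium satisfies
\[
\max\left\{(1-\mu)h_K,\ \min\Big\{1-\mu,\ \frac{Kr}{2(\lambda^2-1)+4\lambda^2Kr/\mu}\Big\}\right\}
\le1-c\le h_K+\frac{Kr}{2(\lambda-1)} .
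\]
\item Along any sequence of stationary equilibria, $c\to1$ if and only if $K\to\infty$ and $K(1-\delta)\to0$.
\item As $r\to0$, the infimum of $1-c$ over all batch sizes and stationary equilibria is
\[
(1+o(1))\,\frac{(1-q)^2}{(2q-1)D}\;r\log\frac1r .
\]
This rate is attained in every stationary equilibrium by $K^*$, the least odd integer that is at least $\frac2D\log\frac1r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:binary}. Neither $K^*$ nor the optimal rate depends on the prior, whereas in \cite{AKKM} the prior governs the batch size.

For an illustration, take $q=0.7$ and $\mu=0.75$. With a single object, every batching mechanism has correctness $0.75$ \cite[Theorem~1]{AKKM}. By part (i), sequential offering has correctness at most $0.925$ for every discount factor. With $r=10^{-4}$ and $K=81$, part (i) gives $1-c\le0.84^{40.5}+0.0031<0.004$.

\section{Discussion and Conclusion}

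Waiting for a better offer and relying on the judgment of others are usually treated as separate sources of inefficiency in organ allocation. Under batch offers, the first restrains the second. Acceptance costs the recipient her place, and the value of that place adjusts until her own signal matters for her decision.

This has two implications for policy. Batch size should be compared with the number of objects that arrive within a patient's planning horizon, so thick markets can support much larger batches than a one-object analysis suggests. Also, the mechanism works because declining is free. Penalties for refusals, which are sometimes proposed to reduce discards, may weaken the incentive that makes batch votes informative.

The analysis has limits. We study stationary equilibria in which members of a batch use the same strategy. Mismatch costs are independent across objects, agents leave only when served, and signals are conditionally independent, which may fail when one center decides for several patients. Persistent differences among patients would make the composition of each batch a state variable. Whether the list then also attains the full-information sorting of patients is open.

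\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

Throughout the appendices, $\kappa=Kr$. Lemmas~\ref{lem:binom} and~\ref{lem:mono} in Appendix~\ref{app:tech} collect the elementary facts that we use.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The conditions for batch $j$ involve only batches $1,\dots,j$, so we proceed by induction. The earlier batches determine $Q=Q_{j-1}$, a value $w_{j-1}\in[0,1]$, and finitely many messages $a$ that reach batch $j$ with probabilities $\pi_a>0$ and posteriors $\nu_a$. For $x_a\ne0$, let $v_a$ be the corresponding conditional means and let $R(x_a,w)$ be the expression in \eqref{eq:rent}. Both are continuous.

Fix $\tau\in(0,1)$ and consider the compact convex set of $(w,(x_a))$ with $w\in[0,1]$ and $x_a(\bs)\ge\tau$. Map each point to the set of $(w',(x'_a))$ such that
\[
w'=\min\Big\{1,\ \frac{Qw_{j-1}+\sum_a\pi_aR(x_a,w)}{\kappa+Q}\Big\},\qquad
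x'_a(s)\in\big[\P(\eps<v_a(s)-w),\ \P(\eps\le v_a(s)-w)\big],
\]
where for $s=\bs$ each endpoint is replaced by its maximum with $\tau$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At a fixed point $w<1$, because $w=1$ makes every rent zero and gives $w'<1$. Hence the minimum does not bind.

Let $\tau\to0$ along a subsequence on which the fixed points converge. If the limit of $x_a$ is nonzero, then by continuity it is an active equilibrium of $\Gamma(\nu_a,w)$ and the rents converge to its rent.

Suppose that $x_a\to0$. Since $0$ is in the support of $G$, we have $\limsup(v_a(\bs)-w)\le0$. As $H(p)/p\le K$, this gives $R(x_a,w)\to0$. By Lemma~\ref{lem:mono}(a,b), the differences $v_a(\bs)-v_a(s)$ for $s<\bs$ are bounded away from zero, because $K$ and $\nu_a$ are fixed. So $x_a(s)=0$ for all $s<\bs$ once $\tau$ is small, and Lemma~\ref{lem:mono}(e) gives $v_a(\bs)\to M(\nu_a)$. In the limit $M(\nu_a)\le w$, so inactivity is an equilibrium. In both cases \eqref{eq:bellman} passes to the limit.
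\end{proof}

The same argument with $w$ held fixed shows that every game $\Gamma(\nu,w)$ has an equilibrium. If $M(\nu)>w$, that equilibrium is active, as claimed in Section~\ref{sec:model}.

\begin{proof}[Proof of Lemma~\ref{lem:account}]
The quantity $R_j$ is the sum of the rents \eqref{eq:rent} over messages, weighted by their probabilities. So $R_j\ge0$, and $R_j=0$ if $w_j\ge\bt$. Since $(\kappa+Q_{j-1})w_j=Q_{j-1}w_{j-1}+R_j$, induction gives $0\le w_j\le\bt$. Summing \eqref{eq:bellman} and using
\[
\sum_{j\le n}Q_{j-1}(w_{j-1}-w_j)=\E[w_J-w_n;J\le n]
\]
gives \eqref{eq:sum}. Next, $\sum_jR_j=\E[\theta-\eps-P;J\le N]$ and $\eps\ge0$, which gives \eqref{eq:over} and hence the bound $2L$. Finally, $W-\E P=\sum_jR_j\ge0$ and $\theta^+\le P+(\theta-P)^+$, so $\E\theta^+\le W+L$.
\end{proof}

\section{Proofs for Section~\ref{sec:fail}}\label{app:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
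(i) Let $j$ maximize $w_j$. By \eqref{eq:bellman} and \eqref{eq:over}, $\kappa w_j\le R_j\le L$. Therefore $\E\theta^+\le L+\E P\le L+L/\kappa$.

(ii) An active batch has $v(\bs)\ge w$. If equality holds, its rent is zero and only the top signal opts in, because $v$ is strictly increasing. We distinguish two cases.

\emph{Case I: $M(F)\le0$.} If $K=1$, the belief of every batch has a density with respect to $F$ proportional to a product of factors $1-p(\theta)$, and this density is nonincreasing. By Lemma~\ref{lem:mono}(d), an active batch has $0\le w_j\le v(\bs)\le M(F)\le0$, so $w_j=R_j=0$. If $K\ge2$, the same inequalities hold for an active batch with belief $F$. Then only the top signal opts in and $p$ is strictly increasing. Lemma~\ref{lem:mono}(d) gives $v(\bs)<M(F)$, a contradiction. An inactive batch leaves the belief unchanged, so all batches are inactive. For every $K$ we thus have $P=0$ almost surely and $W=0$, and so $L=\E\theta^+-W=\E\theta^+>0$.

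\emph{Case II: $M(F)>0$.} We claim that the first batch has $x(\bs)\ge x_0$ for some $x_0>0$ that depends only on $K,\alpha,F,f$. Suppose that $x(\bs)<1$. Then $R_1=0$, so $w_1=0<M(F)$. The batch is therefore active, with $v(\bs)=0$, and only the top signal opts in. By Lemma~\ref{lem:mono}(e), $v(\bs)$ would be positive if $x(\bs)$ were small, which proves the claim.

Hence the first batch takes an object of any quality with probability at least $H(\phi x_0)$. It does so at the price $w_1\le v(\bs)\le M(F)<\bt$. It follows that
\[
L\ge H(\phi x_0)\,\E\big(\theta-M(F)\big)^+>0,\qquad \E\theta^+-W\ge H(\phi x_0)\,\E(-\theta)^+ . \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:truth}}

Write $w=w_1$ and $p_\pm=p(\pm1)$. For any active strategy of the first batch, the odds of $\theta=1$ under $\beta_g$ and $\beta_b$ are, respectively,
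\begin{equation}\label{eq:odds}
\frac{A_+}{A_-}\cdot\frac{\lambda p_-}{p_+}\qquad\text{and}\qquad\frac{A_+}{A_-}\cdot\frac{p_-}{\lambda p_+}.
\end{equation}
The sign of $v(s)-w$ is the sign of these odds minus $(1+w)/(1-w)$. Equation \eqref{eq:bellman} reads
\begin{equation}\label{eq:first}
\kappa w=A_+(1-w)-A_-(1+w),
\end{equation}
so $(1+w)/(1-w)=(\kappa+2A_+)/(\kappa+2A_-)$. Truthful voting has $p_+/p_-=\lambda$. It is therefore optimal exactly when
\[
\frac{A_+}{\lambda^2A_-}\le\frac{\kappa+2A_+}{\kappa+2A_-}\le\frac{A_+}{A_-}.
\]
Clearing denominators gives the two stated conditions. The induction in the proof of Proposition~\ref{prop:exist} supplies strategies for the remaining batches. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Write $e=e_\alpha$. If the lemma fails, there is a sequence of games and equilibria with $K\to\infty$, $R\to0$ and $\nu(\theta\ge w+e+\eta)\ge\gamma$. We suppress the index of the sequence. Define
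\[
\theta_1=\min\{\theta\in\Theta:\theta\ge w+e+\eta\},\qquad B=\{\theta\in\Theta:\theta\le w+e+\eta/2\},
\]
and let $\theta_0=\max B$ when $B$ is nonempty. Then $\theta_1-\theta_0\ge\eta/2$. Let $\zeta\in(0,1)$ be the constant of Lemma~\ref{lem:mono}(c) for the gap $\eta/2$. Applying that statement to the indicator of $\bs$ shows that $f(\bs|\cdot)$ is increasing and
\begin{equation}\label{eq:top}
f(\bs|\theta_0)\le(1-\zeta)f(\bs|\theta_1).
\end{equation}
Note also that a distribution on $\Theta$ that puts mass $u$ on $B$ has mean at least $w+e+\eta/2-2u$.

\emph{Step 1: the batch is eventually active.} By \eqref{eq:top}, the distribution proportional to $f(\bs|\theta)^m\nu(d\theta)$ puts mass at most $(1-\zeta)^m/\gamma$ on $B$. So $M(\nu)>w$ for large $K$.

From now on the batch is active, so $x$ and $p$ are nondecreasing by Lemma~\ref{lem:mono}. Let $A=\int H(p)\,d\nu$ be the probability of allocation, and let $\beta=H(p)\nu/A$. Since $H(p(\theta))$ is nondecreasing in $\theta$,
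\begin{equation}\label{eq:beta}
\beta(\theta\ge\theta_1)\ge\gamma,\qquad A\ge\gamma H(p(\theta_1)),\qquad\beta(B)\le\frac{H(p(\theta_0))}{\gamma H(p(\theta_1))},
\end{equation}
where the last inequality applies when $B$ is nonempty.

\emph{Step 2: $\beta(B)\to0$.} Suppose that $\beta(B)$ is bounded away from zero on a subsequence. By \eqref{eq:beta} and Lemma~\ref{lem:mono}(b), there is a constant $d>0$ with $v(s')-v(s)\ge d$ for all $s<s'$. We show that, on a further subsequence,
\begin{equation}\label{eq:sep}
p(\theta_0)\le(1-\sigma)\min\{p(\theta_1),\alpha\}\qquad\text{for a constant }\sigma\in(0,1).
\end{equation}
Lemma~\ref{lem:binom}(b) and \eqref{eq:beta} then give $\beta(B)\to0$, a contradiction. We may assume that $A$ converges.

\emph{Case I: $A\to0$.} By \eqref{eq:beta}, $H(p(\theta_1))\to0$, so $\limsup p(\theta_1)\le\alpha$ by the law of large numbers. In particular, eventually $x(1)\le p(\theta_1)\le(1+\alpha)/2$. Put $z=v(1)-w$, so that $v(\bs)-w\ge z+d$. There are three possibilities.
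\begin{itemize}
\item If $z<0$, then $x(1)=0$.
\item If $z\ge0$ and $z+d>\bar\eps$, then $x(\bs)=1$, so $x(\bs)-x(1)\ge(1-\alpha)/2$.
\item If $z\ge0$ and $z+d\le\bar\eps$, then $x(\bs)-x(1)\ge\P(z<\eps<z+d)$. This is bounded below uniformly in $z$. Indeed, fix a partition of $[0,\bar\eps]$ into finitely many intervals of positive length at most $d/2$. The interior of each has positive probability, and $(z,z+d)$ contains one of these interiors.
\end{itemize}
In each case $x(\bs)-x(1)\ge\sigma_1x(\bs)\ge\sigma_1p(\theta_1)$ for a constant $\sigma_1>0$. Lemma~\ref{lem:mono}(c) gives $p(\theta_0)\le(1-\sigma_1\zeta)p(\theta_1)$. Together with $\limsup p(\theta_1)\le\alpha$, this proves \eqref{eq:sep}.

\emph{Case II: $\lim A>0$.} Keeping only the top signal in \eqref{eq:rent} and using $p\le1$, we get
\begin{equation}\label{eq:toprent}
R\ge\phi A\,\E\big(v(\bs)-\eps-w\big)^+ .
\end{equation}
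Since $R\to0$ and $0$ is in the support of $G$, it follows that $\limsup(v(\bs)-w)\le0$. Hence eventually $v(s)<w$ and $x(s)=0$ for all $s<\bs$. Also $\limsup x(\bs)\le G(0)$, because $G$ is right-continuous. Now $p=x(\bs)f(\bs|\cdot)$, so \eqref{eq:top} gives $p(\theta_0)\le(1-\zeta)p(\theta_1)$. By admissibility and compactness,
\[
\limsup p(\theta_0)\le\max\{G(0)f(\bs|\theta):\theta\in\Theta,\ \theta\le\bt-\eta/2\}<\alpha .
\]
This again proves \eqref{eq:sep}.

\emph{Step 3: the rent does not vanish.} By Step 2 and Lemma~\ref{lem:mono}(a), $\beta_s(B)\to0$ for every $s$. So eventually $v(s)\ge w+e+\eta/4$ for every $s$. All agents with $\eps\le e+\eta/8$ then opt in, and $p(\theta)\ge G(e+\eta/8)>\alpha$ for all $\theta$. Therefore $A\to1$. Inequality \eqref{eq:toprent}, which holds in any active equilibrium, gives $\liminf R\ge\phi\alpha\eta/8$. This contradicts $R\to0$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rounds}}

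\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\underline w=\min\{w_j:j\le\min(J,N)\}$ be the lowest continuation value that the object meets, and let $\Delta=\E(\theta-\underline w)^+$. Fix $\eta\in(0,1)$ and take $\rho$ and $K_0$ from Lemma~\ref{lem:key} with $\gamma=\eta^2$. We claim that for $K\ge K_0$,
\begin{equation}\label{eq:Delta}
\Delta\le e_\alpha+3\eta+\frac{\kappa}{\rho\eta}.
\end{equation}

For $t\in\{\eta,2\eta,\dots\}\cap(0,1]$, let $j(t)$ be the first batch with $w_j\le t$. Let $E_t$ be the event that the object reaches $j(t)$ and $\theta\ge t+e_\alpha+\eta$. If there is no such batch, $E_t$ is empty. For $j=j(t)$ we have $j=1$ or $w_{j-1}>w_j$, so \eqref{eq:bellman} gives $R_j\le\kappa w_j\le\kappa$. Rents are nonnegative, so the messages after which batch $j$ earns at least $\rho$ have total probability at most $\kappa/\rho$. After every other message, Lemma~\ref{lem:key} bounds the posterior probability of $\theta\ge t+e_\alpha+\eta$ by $\eta^2$. Hence
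\[
\P(E_t)\le\eta^2+\kappa/\rho .
\]

Suppose that $\theta-\underline w\ge e_\alpha+2\eta$, and let $t$ be the least positive multiple of $\eta$ with $t\ge\underline w$. The object reaches $j(t)$, and $t\le\underline w+\eta\le\theta-e_\alpha-\eta\le1$. So $E_t$ occurs. There are at most $1/\eta$ values of $t$, and $\theta-\underline w\le1$. This proves \eqref{eq:Delta}.

If the object is allocated, then $P\ge\underline w$. If it is discarded, then $\underline w=\min_jw_j$. So $L\le\Delta+\min_jw_j$. By \eqref{eq:sum}, $\kappa N\min_jw_j\le1$, and $\kappa N=Ir$. Replacing $\eta$ by $\eta/3$ gives part (i). The constants come from Lemma~\ref{lem:key}, which involves $F$ only through $\Theta$.

For part (ii), note that $K(1-\delta)\to0$ if and only if $Kr\to0$, and that $Ir\ge I(1-\delta)$. Sufficiency follows from part (i) with $e_\alpha=0$, since $\eta$ is arbitrary. If $Kr\not\to0$, Proposition~\ref{prop:fail}(i) shows that $L\not\to0$. If $K\not\to\infty$, then $K$ is constant on a subsequence, and Proposition~\ref{prop:fail}(ii) applies.
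\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Put $\eta'=\eta/4$. If $G(0)=0$, take $0<\alpha<G(\eta')$. If $G(0)>0$, take $(1-\phi)G(0)<\alpha<G(0)$. In both cases $\alpha$ is admissible and $e_\alpha\le\eta'$. Let $K_0$ and $C>0$ be the constants of Theorem~\ref{thm:main}(i) for $\eta'$. Set $N=\lceil2C/\eta'^2\rceil$ and $K=\lfloor\eta'/(Cr)\rfloor$. For small $r$ we have $K\ge K_0$ and $\eta'/2\le CKr\le\eta'$, so $Ir\ge1/\eta'$. Then $\E\theta^+-W\le L\le4\eta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

Let $\Psi(u)=\E(\theta-u)^+$ and $y_n=\kappa\sum_{j\le n}w_j$. By \eqref{eq:Delta}, $\Delta\to0$.

\emph{Step 1: $0\le\Psi(w_n)-y_n\le2\Delta+2\sqrt\Delta$ for every $n\le N$.} By \eqref{eq:sum},
\[
\Psi(w_n)-y_n=\E[(\theta-w_n)^+;J>n]+\E[(w_n-\theta)^+;J\le n].
\]
The first term is at most $\Delta$, since $\underline w\le w_n$ when $J>n$. The second is at most
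\[
\E[(P-\theta)^+;J\le N]+\E[(w_n-w_J)^+;J\le n].
\]
The right side of \eqref{eq:over} is at most $\Delta$. So the first of these two expectations is at most $\Delta$, and $\sum_jR_j\le\Delta$. By \eqref{eq:bellman}, $Q_{j-1}(w_j-w_{j-1})\le R_j$. Since $Q_j$ is nondecreasing, $w_n-w_i\le\Delta/Q_i$ whenever $i\le n$ and $Q_i>0$. Thus $w_n-w_i\le\sqrt\Delta$ if $Q_i>\sqrt\Delta$. The batches with $Q_i\le\sqrt\Delta$ receive the object with total probability at most $\sqrt\Delta$. So the last expectation is at most $2\sqrt\Delta$.

\emph{Step 2: $\max_n|w_n-V(\kappa n)|\to0$.} The function $\Psi$ is continuous and strictly decreasing on $[0,\bt]$. Its inverse $\Psi^{-1}:[0,\Psi(0)]\to[0,\bt]$ is decreasing and uniformly continuous. By Step 1, $y_n\in[0,\Psi(0)]$ and $w_n=\Psi^{-1}(y_n)+o(1)$ uniformly in $n$.

Let $y(t)=\int_0^tV$. Substituting $u=V(\cdot)$ and using \eqref{eq:V} gives $y(t)=\int_{V(t)}^{\bt}\P(\theta>u)\,du=\Psi(V(t))$. So $y'=V=\Psi^{-1}(y)$. Put $d_n=y_n-y(\kappa n)$, with $d_0=0$. Since $V$ is uniformly continuous,
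\[
d_n+\kappa\big[\Psi^{-1}(y(\kappa n))-\Psi^{-1}(y_n)\big]=d_{n-1}+\kappa\xi_n,\qquad\text{where }\xi:=\max_n|\xi_n|\to0 .
\]
The bracket has the sign of $d_n$, so $|d_n|\le|d_{n-1}|+\kappa\xi$. For any $T>0$, this gives $|d_n|\le T\xi$ when $\kappa n\le T$. When $\kappa n>T$, monotonicity places both $y_n$ and $y(\kappa n)$ in $[y(T-\kappa)-T\xi,\ \Psi(0)]$. Since $y(T)\to\Psi(0)$ as $T\to\infty$, we conclude that $\max_n|d_n|\to0$. Applying $\Psi^{-1}$ proves the second limit of the theorem. The third follows because $\E[\,|\theta-w_J|;J\le N]\le2\Delta$.

\emph{Step 3: the benchmark.} The values $w_i^*\in[0,\bt]$ satisfy \eqref{eq:bellman} and \eqref{eq:sum} with $K=1$. They are nonincreasing. Indeed, an object that reaches position $i$ has $\theta\le w_{i-1}^*$, so $w_i^*>w_{i-1}^*$ would give $R_i=0$ and then $rw_i^*\le0$, which is impossible. Hence $\theta\ge w_n^*$ when $J\le n$, and $\theta\le w_n^*$ when $J>n$. Equation \eqref{eq:sum} becomes $r\sum_{i\le n}w_i^*=\Psi(w_n^*)$. Step 2, with $r$ in place of $\kappa$, gives $\max_i|w_i^*-V(ri)|\to0$. Since $|\kappa\lceil i/K\rceil-ri|\le\kappa$, the first limit follows. \qed

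\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

All strategies below are those of the first batch, and $w=w_1$.

\emph{The good signal opts in.} Suppose that $x(g)<1$. Then $R_1=0$ and $w=0$. If the batch is inactive, $M(F)\le0$ means $\mu\lambda^m\le1-\mu$. If it is active, then $x(b)=0$, and $v(g)=0$ means
\[
\mu H\big(x(g)q\big)=(1-\mu)H\big(x(g)(1-q)\big).
\]
Both are impossible if $\mu\ge1/2$. For any $\mu$, both are impossible when $K$ is large, since Lemma~\ref{lem:binom}(b) with $\sigma=2q-1$ bounds the ratio of the two values of $H$ below by $e^{(2q-1)^2K/4}$. This defines $K_1$.

For $K\ge K_1$ we therefore have $x(g)=1$. It follows that $p_+\ge q$, $p_-\ge1-q$ and $1\le p_+/p_-\le\lambda$. Also $A_+\ge\mu(1-h_K)\ge\mu/2$ and $A_-\ge(1-\mu)h_K$. Batch $j$ contributes $\P(J=j)w_j+R_j\ge0$ to welfare, so $W\ge A_+-A_-$. Since $1-c=\mu-W$, and since allocating a bad object is an error,
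\begin{equation}\label{eq:sandwich}
A_-\le1-c\le A_-+\mu h_K .
\end{equation}

\emph{Upper bound in (i).} If $x(b)=0$, then $A_-=(1-\mu)h_K$ and $1-c\le h_K$. If $x(b)>0$, then $v(b)\ge w$, and \eqref{eq:odds} gives $A_+(1-w)\ge(\lambda p_+/p_-)A_-(1+w)$. By \eqref{eq:first} and $w/(1+w)\le1/2$,
\begin{equation}\label{eq:upper}
A_-\le\frac{\kappa}{2(\lambda p_+/p_--1)}\le\frac\kappa{2(\lambda-1)} .
\end{equation}
Now apply \eqref{eq:sandwich}.

\emph{Lower bound in (i).} We already have $A_-\ge(1-\mu)h_K$. If $x(b)=1$, then $A_-=1-\mu$. If $x(b)<1$, then $v(b)\le w$, and \eqref{eq:odds} gives $A_+(1-w)\le\lambda^2A_-(1+w)$. This implies $1-w\le4\lambda^2A_-/\mu$. By \eqref{eq:first}, it also implies $w\le2(\lambda^2-1)A_-/\kappa$. Adding the two inequalities gives
\[
A_-\ge\frac{\kappa}{2(\lambda^2-1)+4\lambda^2\kappa/\mu}.
\]

\emph{Part (ii).} This follows from (i), together with Proposition~\ref{prop:fail}(ii) for bounded $K$.

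\emph{Part (iii).} Since $\lambda^2-1=(2q-1)/(1-q)^2$, the claimed rate is $(1+o(1))K^*r/(2(\lambda^2-1))$.

For the lower bound, fix $\eta\in(0,1)$. If $K<K_1$, the error is at least a positive constant by Proposition~\ref{prop:fail}(ii). If $K_1\le K\le(1-\eta)K^*$, then $(1-\mu)h_K\ge r^{1-\eta+o(1)}$ by Lemma~\ref{lem:binom}(c), which is of larger order than $K^*r$. If $K\ge(1-\eta)K^*$, the second lower bound in (i), which is nondecreasing in $K$, is at least $(1-\eta-o(1))K^*r/(2(\lambda^2-1))$. Let $\eta\to0$.

For the upper bound, let $K=K^*$, so that $h_K\le r=o(K^*r)$. If $x(b)=0$, the error is at most $h_K$. Otherwise \eqref{eq:upper} gives
\[
(1-\mu)H(p_-)=A_-\le e^{-(1+o(1))DK/2}.
\]
If $p_-\ge p'$ on a subsequence for some $p'\in(1-q,1/2)$, this contradicts Lemma~\ref{lem:binom}(c), because $4p'(1-p')>e^{-D}$. Hence $p_-\to1-q$ and $p_+/p_-\to\lambda$. The first inequality in \eqref{eq:upper} and \eqref{eq:sandwich} give the result. \qed

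\section{Technical Properties}\label{app:tech}

\begin{lemma}\label{lem:binom}
The function $H$ is strictly increasing and has the following properties.
\begin{enumerate}[(a)]
\item $H(p)/p^m$ is nonincreasing on $(0,1]$, is strictly decreasing if $m<K$, and tends to $\binom Km$ as $p\to0$.
\item If $\sigma\in(0,1)$ and $0<p_0\le(1-\sigma)\min\{p_1,\alpha\}$, then $H(p_0)\le e^{-\alpha\sigma^2K/2}H(p_1)$.
\item Under majority rule, for $0<p<1/2$,
\[
\frac{\sqrt{p/(1-p)}}{K+1}\,\big(4p(1-p)\big)^{K/2}\le H(p)\le\big(4p(1-p)\big)^{K/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H$ is the distribution function of the $m$th smallest of $K$ independent uniform variables. So it is strictly increasing, and
\[
H(p)=m\binom Kmp^m\int_0^1u^{m-1}(1-pu)^{K-m}\,du,
\]
which gives (a).

For (b), let $p=\min\{p_1,\alpha\}$. By monotonicity it suffices to compare $H((1-\sigma)p)$ with $H(p)$. For $k\ge\alpha K$, the ratio of the two binomial probabilities of $k$ successes is
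\[
(1-\sigma)^k\Big(1+\frac{\sigma p}{1-p}\Big)^{K-k}\le\big((1-\sigma)e^\sigma\big)^{\alpha K}\le e^{-\alpha\sigma^2K/2}.
\]
Sum over $k\ge m$.

For (c), the upper bound follows from $p^k(1-p)^{K-k}\le(p(1-p))^{K/2}$ for $k\ge K/2$. For the lower bound, keep the term $k=m=(K+1)/2$ and use $\binom Km\ge2^K/(K+1)$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\nu$ have support $\Theta$, let $x\ne0$, and let $\beta$ be the distribution proportional to $H(p(\theta))\nu(d\theta)$.
\begin{enumerate}[(a)]
\item We have $\phi^2\le d\beta_s/d\beta\le\phi^{-2}$ and $d\beta/d\nu\ge\phi^m$.
\item The function $v$ is strictly increasing, so $x$ is nondecreasing in every active equilibrium. Moreover, for all $\eta,u>0$ there is $d>0$, depending only on $\eta,u,f,\Theta$, with the following property. If $\beta(\theta\le t)\ge u$ and $\beta(\theta\ge t+\eta)\ge u$ for some $t$, then $v(s')-v(s)\ge d$ for all $s<s'$.
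\item For every $\eta>0$ there is $\zeta\in(0,1)$, depending only on $\eta,f,\Theta$, such that $p(\theta')-p(\theta)\ge\zeta\,(x(\bs)-x(1))$ whenever $x$ is nondecreasing and $\theta'-\theta\ge\eta$. In particular, $p$ is nondecreasing if $x$ is.
\item If $x$ is nondecreasing and $\nu$ has a nonincreasing density with respect to $F$, then $v(\bs)\le M(F)$. The inequality is strict if $m<K$ and $p$ is strictly increasing.
\item Fix $K$ and $\nu$. If $x(s)=0$ for $s<\bs$ and $x(\bs)\to0$, then $v(\bs)\to M(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $\theta$ varies, each of $f(s|\theta)$ and $p(\theta)$ varies by a factor of at most $1/\phi$. By Lemma~\ref{lem:binom}(a), $H(p(\theta))$ varies by a factor of at most $\phi^{-m}$. Normalizing gives the bounds.

(b) Let $\ell=f(s'|\cdot)/f(s|\cdot)$. This function is continuous, strictly increasing and at most $1/\phi$, and $\beta_{s'}\propto\ell\beta_s$. Therefore
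\[
v(s')-v(s)=\frac{\mathrm{Cov}_{\beta_s}(\theta,\ell)}{\int\ell\,d\beta_s}
\ge\phi\iint_{\theta<\theta'}(\theta'-\theta)\big(\ell(\theta')-\ell(\theta)\big)\,\beta_s(d\theta)\beta_s(d\theta')>0 .
\]
In equilibrium, $x(s)\le\P(\eps\le v(s)-w)\le\P(\eps<v(s')-w)\le x(s')$. Under the additional hypothesis, (a) shows that the double integral is at least
\[
\phi^4u^2\eta\,\min\{\ell(\theta')-\ell(\theta):\theta,\theta'\in\Theta,\ \theta'-\theta\ge\eta\},
\]
which is positive by compactness.

(c) Summation by parts gives $p(\theta)=x(1)+\sum_{k\ge2}(x(k)-x(k-1))\,\P(s\ge k\,|\,\theta)$. By the strict likelihood ratio property, each of these tail probabilities is strictly increasing in $\theta$. By continuity and compactness, their increments over gaps of at least $\eta$ are bounded below.

(d) The density of $\beta_{\bs}$ with respect to $f(\bs|\theta)^mF(d\theta)$ is proportional to
\[
\frac{d\nu}{dF}(\theta)\cdot\frac{H(p(\theta))}{p(\theta)^m}\cdot\Big(\sum_sx(s)\frac{f(s|\theta)}{f(\bs|\theta)}\Big)^{m-1}.
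\]
Each factor is nonincreasing in $\theta$, and under the additional hypothesis the second is strictly decreasing. Reweighting by a nonincreasing function weakly lowers the mean. Reweighting a nondegenerate distribution by a strictly decreasing function lowers it strictly.

(e) Here $p=x(\bs)f(\bs|\cdot)$, so $\beta_{\bs}$ is proportional to $f(\bs|\theta)^m\,[H(p)/p^m]\,\nu(d\theta)$. By Lemma~\ref{lem:binom}(a), the bracket tends to a positive constant uniformly in $\theta$.
\end{proof}

\end{document}
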